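# CONVERGENCE EXPONENTS OF NONLINEAR APPROXIMATION ALGORITHMS FOR SMOOTH MODELS AND ALMOST ALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We minimize $h(f(x)-b)$ over $\mathbf R^n$, where $h$ is any coercive convex function and $f\in C^r$, $r>n$. For almost all data $b$, bounded runs of trust-region, Levenberg–Marquardt and line-search methods make the linearization gain summable with smaller exponents than the known values 2 and 4. For $f\in C^\infty$ every exponent above 1 and 3, respectively, will do, and these thresholds cannot be lowered. For exceptional data the exponent 2 can be best possible, even if $f$ is quadratic.*

## 1 Introduction

Our setting is that of POWELL [11] and SCHABACK [12], except that the data vector is displayed. Let $h:\mathbf R^m\to\mathbf R$ be convex with $h(w)\to\infty$ for $\|w\|\to\infty$, and let $f\in C^r(\mathbf R^n,\mathbf R^m)$ for an integer $r\ge2$. The norm $\|.\|$ is Euclidean. For **data** $b\in\mathbf R^m$, the error and its linearization are

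$$F(x):=h(f(x)-b),\qquad \varphi(x,s):=h(f(x)-b+\nabla f(x)s).\tag{1}$$

Stationarity is measured by the **linearization gain**

$$\psi(x,\rho):=F(x)-\min_{\|s\|\le\rho}\varphi(x,s),\qquad \psi(x):=\psi(x,1).\tag{2}$$

We write $F_b,\psi_b$ when $b$ varies, and $\lesssim$ for an inequality up to a constant factor.

Theorems 5.3 and 5.4 of [12] assert $\sum_k\psi^p(x_k)<\infty$ with $p=2$ or $p=4$, depending on the method. We lower these exponents for bounded iterates, almost all $b$, and $r>n$:

| Method | [12], all data | Theorem 5.1, almost all data |
|---|---|---|
| Trust region, Levenberg–Marquardt | $p=2$ | $p>1+\frac{n-1}{r-1}$ |
| Line search, no second-order term | $p=2$ | $p>1+\frac nr$ |
| Line search, semidefinite second-order term | $p=4$ | $p>3+\frac{n-1}{r-1}$ |

The algorithms do not use the additional derivatives, and $h$ may be any norm. Summability implies that only $o(\epsilon^{-p})$ iterates have $\psi(x_k)\ge\epsilon$.

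To our knowledge, later bounds for such methods with general $h$ and nonconvex $F$ have kept the exponent 2. CARTIS, GOULD and TOINT [2] and DRUSVYATSKIY and PAQUETTE [6] prove $O(\epsilon^{-2})$ complexity. GRATTON, SIM and TOINT [7] refine bounds of this kind to $o(\epsilon^{-2})$, and also review the smaller exponents of methods with higher-order models.

Stronger conclusions are known under further hypotheses. PAUWELS [10] proves convergence of regularized Gauss–Newton iterates for semialgebraic problems. DRUSVYATSKIY, IOFFE and LEWIS [4] prove generic nondegeneracy for semialgebraic $h$ and $f$, when the data are perturbed and a linear term is added to $F$. See also [5] for linear perturbations of convex and lower-$C^2$ functions. We assume no semialgebraicity and vary only the data, which does not remove degeneracy (Theorem 6.2).

The closest mathematical predecessor is YOMDIN's quantitative Sard theorem [14] for smooth functions, and we borrow its reduction to Taylor polynomials on small cubes. The new step, Lemma 4.5, handles an arbitrary convex $h$ by averaging over $b$.

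## 2 General Convergence Theory

The function $\psi(x,.)$ is continuous, nondecreasing and concave, and it vanishes at zero. Hence $\psi(x,\rho)/\rho$ is nonincreasing. It follows that

$$\chi(x):=\max\{\rho\in[0,1]\mid\psi(x,\rho)\ge\rho^2\}$$

satisfies $\chi(x)\ge\min(1,\psi(x))$ and

$$\psi(x,\rho)\ge\rho\chi(x)\ \text{ for }\rho\le\chi(x),\qquad \psi(x,\rho)\le\rho\chi(x)\ \text{ for }\chi(x)<\rho\le1.\tag{3}$$

We consider sequences $\{x_k\}$ with one of two descent properties.

**Axiom 2.1** *For some $\kappa>0$, $q\ge1$ and all $k$,*

$$F(x_k)-F(x_{k+1})\ge\kappa\psi^q(x_k).\tag{4}$$

**Axiom 2.2** *For some $\kappa>0$, $q\ge2$ and all $k$,*

$$F(x_k)-F(x_{k+1})\ge\kappa\chi^q(x_k).\tag{5}$$

The first follows from Axioms 2.1 and 2.3 of [12] with $g(t)=t^q$, and summation yields the exponent $q$. To do better, we show that $F$ takes few values where the gain is small. For $A\ge1$ and $0<\rho\le1$ let

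$$V_A(b,\rho):=\bigcup\left\{[F_b(x)-\rho^r,F_b(x)+\rho^r]\ \middle|\ \|x\|\le A,\ \psi_b(x,\rho)\le\rho^r\right\}.\tag{6}$$

Lebesgue measure is denoted by $|.|$.

**Theorem 2.1** *For all $A\ge1$ and $\delta>0$ there is a constant $C$ with*

$$\int_{\|b\|\le A}|V_A(b,\rho)|\,db\le C\rho^{r-n-\delta},\qquad 0<\rho\le1.\tag{7}$$

The proof is in Section 5. Here we derive the consequences.

**Theorem 2.2** *For each $\beta\in[0,1]$ there is a null set $N_\beta\subset\mathbf R^m$ of Hausdorff dimension at most $m-\beta$, depending only on $h,f,r,\beta$, with the following property. If $b\notin N_\beta$ and $\{x_k\}$ is bounded, then $\sum_k\psi^p(x_k)<\infty$*

1. *for $p>q-1+\frac nr+\beta$ under Axiom 2.1,*
2. *for $p>q-1+\frac{n-1+r\beta}{r-1}$ under Axiom 2.2.*

**Proof:** It suffices to treat $\beta>0$, since we can then take $N_0:=\bigcup_iN_{1/i}$. Fix an integer $A$, put $\rho=2^{-j}$, and let $E_j$ be the set of $b$ with $\|b\|\le A$ that violate

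$$|V_A(b,\rho)|\le\rho^{r-n-r\beta}.\tag{8}$$

Moving $b$ to $b'$ with $\|b'-b\|\le\rho^r$ changes $F$ by at most $L\rho^r$ and $\psi(.,\rho)$ by at most $2L\rho^r$, where $L$ is a local Lipschitz constant of $h$. Put $a=2L+1$. From $\psi(x,a\rho)\le a\psi(x,\rho)$ and $r\ge2$ we get, for large $j$,

$$V_A(b,\rho)\subset V_{A+1}(b',a\rho).$$

By (7), a $2\rho^r$-separated subset of $E_j$ therefore has $O(\rho^{-r(m-\beta)-\delta})$ elements. So $E_j$ is covered by that many balls of radius $2\rho^r$. Since $\delta$ is arbitrary, $\limsup_jE_j$ has dimension at most $m-\beta$. Let $N_\beta$ be the union of these sets over $A$.

Now let $b\notin N_\beta$, and let $A$ bound $b$ and all $x_k$. Then (8) holds for large $j$.

Under Axiom 2.1 we have $\psi(x_k)\to0$. Consider the indices with $(\rho/2)^r\le\psi(x_k)<\rho^r$. For a small constant $c>0$, their intervals $(F(x_k)-c\rho^{rq},F(x_k)]$ are disjoint and lie in $V_A(b,\rho)$. These indices thus contribute $O(\rho^{r(p-q)+r-n-r\beta})$ to $\sum\psi^p(x_k)$. Summation over $j$ proves the first claim.

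Under Axiom 2.2 we have $\chi(x_k)\to0$. Consider the indices with $(\rho/2)^{r-1}\le\chi(x_k)<\rho^{r-1}$. They satisfy $\psi(x_k,\rho)\le\rho^r$ by (3). We argue as before with intervals of length $c\rho^{(r-1)q}\le\rho^r$ and find a contribution $O(\rho^{(r-1)(p-q)+r-n-r\beta})$ to $\sum\chi^p(x_k)$. This is summable over $j$, and $\psi\le\chi$ wherever $\chi<1$. ■

## 3 The Algorithms

We use the methods of [12], with the bounds on their parameters made explicit. Fix $\gamma,\nu\in(0,1)$ and $\Lambda\ge1$, and let $K_R$ be the closed ball of radius $R$ about zero. The iteration stops if $\psi(x_k)=0$. Otherwise, at $x=x_k$, it takes any minimizer $\tilde s$ of

$$\Phi(x,s):=\varphi(x,s)+\tfrac12s^TBs\tag{9}$$

over a set $\Pi S$. Here $B$ is symmetric, and $\Pi$ is an orthogonal projector with

$$2L\|\nabla f(x)(Id-\Pi)\|\le\psi(x),\tag{10}$$

where $L$ is a Lipschitz constant of $h$ on a ball containing $f(x)-b+\nabla f(x)K_1$. This is condition (25) of [12] for projection methods, and $\Pi=Id$ always qualifies. The step $s=t\tilde s$ gives $x_{k+1}=x+s$ if it passes the test

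$$F(x)-F(x+s)\ge\gamma\,(F(x)-\Phi(x,s)).\tag{11}$$

There are three ways to control the step.

1. **Trust-region methods** have $t=1$, $\|B\|\le\Lambda$, and a compact $S$ with $K_{R/\Lambda}\subset S\subset K_R$. The radius $R$ starts in $[1/\Lambda,\Lambda]$ and is multiplied by $\nu$ until (11) holds.
2. **Levenberg–Marquardt methods** have $t=1$, $S=\mathbf R^n$ and $B=M\cdot Id$. The parameter $M$ starts in $(0,\Lambda]$ and is divided by $\nu$ until (11) holds.
3. **Line-search methods** have a positive semidefinite $B$ with $\|B\|\le\Lambda$, and a compact $S$ with $K_{1/\Lambda}\subset S\subset K_\Lambda$. The stepsize $t$ starts in $[1/\Lambda,1]$ and is multiplied by $\nu$ until (11) holds.

The choices of $B,S,\Pi$ and the starting values may change with $k$.

## 4 Basic Lemmas

The first lemma collects standard estimates (compare [2], [6], [12]).

**Lemma 4.1** *Along bounded runs, trust-region and Levenberg–Marquardt methods satisfy Axiom 2.2 with $q=2$. Line-search methods satisfy it with $q=4$. If $B=0$, they also satisfy Axiom 2.1 with $q=2$.*

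**Proof:** Put $D:=F(x)-\Phi(x,\tilde s)$. If $\hat s$ attains the minimum in (2) for some $\rho\le1$, then (10) gives

$$F(x)-\varphi(x,\Pi\hat s)\ge\psi(x,\rho)-\tfrac12\rho\psi(x)\ge\tfrac12\psi(x,\rho).$$

Suppose $K_{\rho_0}\subset S$ and $\bar M\ge\max(1,\|B\|)$. With $\rho=\min(\rho_0,\chi/(2\bar M))$ and (3) we obtain

$$D\ge\tfrac12\rho\chi-\tfrac12\bar M\rho^2\ge\tfrac14\chi\min\left(\rho_0,\frac{\chi}{2\bar M}\right).\tag{12}$$

Taylor's formula provides a constant $C_0$ with $F(x+s)\le\varphi(x,s)+C_0\|s\|^2$ for $\|s\|\le\Lambda$ and $x$ in a given bounded set.

A trust-region step passes if $(C_0+\Lambda/2)R^2\le(1-\gamma)D$. By (12) this holds for $R\le c\chi$ with a constant $c>0$. The accepted radius is therefore $\gtrsim\chi$, and $D\gtrsim\chi^2$.

A Levenberg–Marquardt step has $M\|\tilde s\|^2\le2(F(x)-\min h)$. For all $M$ above a fixed constant we thus have $\|\tilde s\|\le1$ and $F(x+\tilde s)\le\Phi(x,\tilde s)$. So the accepted $M$ is bounded, and again $D\gtrsim\chi^2$.

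For line search, convexity gives $F(x)-\Phi(x,t\tilde s)\ge tD$, and (11) holds if $C_0\Lambda^2t\le(1-\gamma)D$. Since $D$ is bounded, the accepted step has

$$t\gtrsim D,\qquad F(x)-F(x+s)\gtrsim D^2.\tag{13}$$

Here $D\gtrsim\chi^2$ by (12). If $B=0$, then $D\ge\frac12\psi(x,1/\Lambda)\ge\psi(x)/(2\Lambda)$. ■

The other lemmas prepare Theorem 2.1. They use the following known facts on semialgebraic sets; see [8] for (a) and [3, Section 4] for (b) and (c).

(a) If nonempty compact members of one semialgebraic family, all contained in a fixed ball, converge in the Hausdorff metric, then the limit is semialgebraic.

(b) A semialgebraic family of nonempty sets has a semialgebraic selection. For a semialgebraic family of maps on $[0,1]$, a uniformly bounded number of points cuts $[0,1]$ into open intervals on which all components are $C^1$ and monotone.

(c) A bounded semialgebraic set of points $(z,y,\tau)$ is a finite union of cells. Each cell is parametrized by a semialgebraic $C^2$ map of $(u,\bar u)\in(0,1)^k\times(0,1)^l$, such that $y$ depends on $u$ only and $\nabla y(u)$ has rank $k$. This is $C^2$ cell decomposition with the coordinates $y$ taken first.

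Fix a degree $d$. Let $Q=[-1,1]^n$, and let $U\subset\mathbf R^m\times\mathbf R^m\times\mathbf R$ be the product of the three closed unit balls. An **$\eta$-pair** $(Z,G)$ consists of two compact subsets of $U$. The first has the form

$$Z=U\cap\left\{(P(\xi),y,P_0(\xi))\ \middle|\ \xi\in Q,\ \|\nabla P_0(\xi)-\nabla P(\xi)^Ty\|\le\eta\right\}\tag{14}$$

with arbitrary polynomials $P:\mathbf R^n\to\mathbf R^m$ and $P_0:\mathbf R^n\to\mathbf R$ of degree at most $d$. The second satisfies

$$\tilde v\ge v+\langle y,\tilde w-w\rangle-\eta\qquad\text{for all }(w,y,v),(\tilde w,\tilde y,\tilde v)\in G.\tag{15}$$

Later $Z$ will describe $f$, and $G$ will describe $h$. Define the compact sets

$$X(Z,G):=\{(y,z,\tau,w,v)\mid(z,y,\tau)\in Z,\ (w,y,v)\in G\},$$

$$T_\eta(Z,G):=\{(z-w,\,v-\tau+e)\mid(y,z,\tau,w,v)\in X(Z,G),\ -\eta\le e\le\eta\}.$$

Our aim is to bound $|T_\eta(Z,G)|$.

A **box** is given by a center $(y_0,z_0,\tau_0,w_0,v_0)$, a symmetric positive definite matrix $E$, and a number $c\in(0,1)$. It is the open set where each of

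$$\begin{gathered}y^*=c^{-1}E(y-y_0),\qquad z^*=E^{-1}(z-z_0),\qquad w^*=E^{-1}(w-w_0),\\ \tau^*=c^{-1}(\tau-\tau_0-\langle y_0,z-z_0\rangle),\qquad v^*=c^{-1}(v-v_0-\langle y_0,w-w_0\rangle)\end{gathered}\tag{16}$$

has norm less than one.

**Lemma 4.2** *Given an $\eta$-pair and a box, the points of $X(Z,G)$ in the box generate a part of $T_\eta(Z,G)$ of measure at most $c\det E\cdot|T_{\eta/c}(Z^*,G^*)|$, where $(Z^*,G^*)$ is an $\eta/c$-pair.*

**Proof:** Define $Z^*$ by (14) with $\eta/c$ and the polynomials

$$P^*=E^{-1}(P-z_0),\qquad P_0^*=c^{-1}(P_0-\tau_0-\langle y_0,P-z_0\rangle).$$

Let $G^*$ be the image of $G$ under (16), intersected with $U$. The substitution (16) divides both $\nabla P_0-\nabla P^Ty$ and $\tilde v-v-\langle y,\tilde w-w\rangle$ by $c$. Hence $(Z^*,G^*)$ is an $\eta/c$-pair, and the points in question are mapped into $X(Z^*,G^*)$. Finally,

$$\begin{aligned}z-w&=z_0-w_0+E(z^*-w^*),\\ v-\tau+e&=v_0-\tau_0-\langle y_0,E(z^*-w^*)\rangle+c\,(v^*-\tau^*+e/c)\end{aligned}$$

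defines an affine map of $\mathbf R^{m+1}$ with determinant $c\det E$. ■

**Lemma 4.3** *Let nonempty sets $Z_j$ of the form (14), with $\eta_j\to0$, converge to $Z$ in the Hausdorff metric. Then $Z$ is semialgebraic, and $\tau'=\langle y,z'\rangle$ along each semialgebraic $C^1$ curve $(z,y,\tau):[0,1]\to Z$.*

**Proof:** The sets (14) form a semialgebraic family, with $\eta$ and the coefficients as parameters. So (a) gives the first claim.

Using (b) for this family, select for each $\theta\in[0,1]$ a point $(z_j,y_j,\tau_j)(\theta)\in Z_j$ nearest to $(z,y,\tau)(\theta)$, together with a corresponding $\xi_j(\theta)\in Q$. These curves converge uniformly to the given one. Their components and those of $\xi_j$ are $C^1$ and monotone between a bounded number of break points. After passing to a subsequence, the break points converge.

Let $I$ be a compact interval avoiding their limits. For large $j$ we have on $I$

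$$|\tau_j'-\langle y_j,z_j'\rangle|\le\eta_j\|\xi_j'\|,\qquad\int_I\|\xi_j'\|\le2n,\qquad\int_I\|z_j'\|\le2m.$$

Thus $\int_I(\tau_j'-\langle y,z_j'\rangle)\to0$. Integration by parts and uniform convergence give $\int_I(\tau'-\langle y,z'\rangle)=0$. This holds for all such $I$, so the continuous integrand vanishes. ■

**Lemma 4.4** *Let $Z$ be as in Lemma 4.3, let the compact set $G\subset U$ satisfy (15) with $\eta=0$, and let $\delta>0$. Then $X(Z,G)$ is covered by finitely many boxes with*

$$\sum_ic_i^\delta\det E_i\le\tfrac12.\tag{17}$$

**Proof:** Take a cell of $Z$ as in (c) and a closed cube $I\subset(0,1)^k$. Let $X_I$ consist of the points of $X(Z,G)$ for which $(z,y,\tau)$ lies in this cell with $u\in I$. The compact set $X(Z,G)$ is a countable union of such sets, and boxes are open. It therefore suffices to cover each $X_I$ with an arbitrarily small sum (17). Constants below may depend on the cell and on $I$.

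By Lemma 4.3, the function $\sigma:=\langle y,z\rangle-\tau$ satisfies $d\sigma=\langle z,dy\rangle$ on the cell. So $\sigma$ is a $C^2$ function of $u$ alone, and

$$\nabla\sigma(u)=\nabla y(u)^Tz.$$

For a point of $X_I$ put $\omega:=\nabla y(u)^Tw$. Compare it with a second point of $X_I$, marked by the subscript $0$. By (15) and Taylor's formula,

$$\begin{aligned}0\le v-v_0-\langle y_0,w-w_0\rangle&\le\langle y-y_0,w-w_0\rangle\\&\le\langle u-u_0,\omega-\omega_0\rangle+C_1\|u-u_0\|^2.\end{aligned}\tag{18}$$

Following MINTY [9], we introduce $\mu:=\omega+(C_1+1)u$. Then (18) gives $\langle u-u_0,\mu-\mu_0\rangle\ge\|u-u_0\|^2$. Hence $\|u-u_0\|\le\|\mu-\mu_0\|$ and $\|\omega-\omega_0\|\lesssim\|\mu-\mu_0\|$.

The values of $\mu$ form a bounded subset of $\mathbf R^k$. For small $\epsilon$, we can thus split $X_I$ into $O(\epsilon^{-k})$ classes in which $u$ and $\omega$ vary by $O(\epsilon)$. In each class choose a center, marked by the subscript $0$. Let $\Pi_1$ be the orthogonal projector onto the range of $H:=\nabla y(u_0)$, and let $\Pi_2=Id-\Pi_1$. If $k=0$, there is one class and $\Pi_1=0$.

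Within a class,

$$H^T(w-w_0)=\omega-\omega_0+O(\epsilon),\qquad H^T(z-z_0)=\nabla\sigma(u)-\nabla\sigma(u_0)+O(\epsilon).$$

The singular values of $H$ are bounded below on $I$. Therefore $\Pi_1(w-w_0)$ and $\Pi_1(z-z_0)$ are $O(\epsilon)$, while the $\Pi_2$-components are $O(1)$. Moreover, $y-y_0=O(\epsilon)$ and $\Pi_2(y-y_0)=O(\epsilon^2)$. By (18), $v-v_0-\langle y_0,w-w_0\rangle=O(\epsilon^2)$. Taylor expansion at $u$ shows

$$\tau-\tau_0-\langle y_0,z-z_0\rangle=\langle y-y_0,z\rangle-(\sigma(u)-\sigma(u_0))=O(\epsilon^2).$$

For a large constant $C_2$ independent of $\epsilon$, the class is consequently contained in the box with

$$E=C_2(\epsilon\Pi_1+\Pi_2),\qquad c=C_2^2\epsilon^2.$$

Since $\det E=C_2^m\epsilon^k$, these boxes contribute $O(\epsilon^{2\delta})$ to (17). Now let $\epsilon$ be small. ■

We combine these lemmas by a compactness and rescaling argument of the kind familiar from regularity theory.

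**Lemma 4.5** *For $\delta\in(0,1)$ there is a constant $C=C(n,m,d,\delta)$ such that all $\eta$-pairs with $0<\eta\le1$ satisfy*

$$|T_\eta(Z,G)|\le C\eta^{1-\delta}.$$

**Proof:** Let $W_j$ be the supremum of $|T_\eta(Z,G)|/\eta^{1-\delta}$ over all $\eta$-pairs with $1/j\le\eta\le1$. It is finite, because the sets $T_\eta$ lie in a fixed ball.

Suppose $W_j\to\infty$. Choose $\eta_j$-pairs $(Z_j,G_j)$ with $\eta_j\in[1/j,1]$ whose quotient exceeds $W_j/2$. Then $\eta_j\to0$, and along a subsequence $Z_j\to Z$ and $G_j\to G$ in the Hausdorff metric. Lemma 4.4 provides finitely many boxes covering $X(Z,G)$.

Every limit of points of $X(Z_j,G_j)$ lies in $X(Z,G)$. For large $j$ in the subsequence, the same boxes thus cover $X(Z_j,G_j)$, and all numbers $\eta_j/c_i$ lie in $[1/j,1]$. Lemma 4.2 and (17) give

$$|T_{\eta_j}(Z_j,G_j)|\le\sum_ic_i\det E_i\cdot W_j\left(\frac{\eta_j}{c_i}\right)^{1-\delta}\le\tfrac12W_j\eta_j^{1-\delta}.$$

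This contradicts the choice of the pairs. ■

## 5 Global Convergence

**Proof of Theorem 2.1:** We must bound the measure of the compact set of all $(b,v)$ with $\|b\|\le A$ and $v\in V_A(b,\rho)$. We may assume that $\rho$ and $\delta$ are small. Cover $K_A$ by $O(\rho^{-n})$ cubes $\bar x+\rho Q$ that meet it, and fix one of them. The Taylor polynomial $P$ of degree $d=r-1$ of $\xi\mapsto f(\bar x+\rho\xi)$ satisfies

$$\|f(x)-P(\xi)\|+\|\rho\nabla f(x)-\nabla P(\xi)\|\lesssim\rho^r,\qquad x=\bar x+\rho\xi,\ \xi\in Q.$$

Let $(b,v)$ arise in (6) from a point $x$ of this cube, and let $\hat s$ attain the minimum in (2). By optimality there is a subgradient $y$ of $h$ at $f(x)-b+\nabla f(x)\hat s$ with $\langle\nabla f(x)^Ty,\hat s\rangle=-\rho\|\nabla f(x)^Ty\|$. The subgradient inequality reads

$$h(\tilde w)\ge F(x)+\langle y,\tilde w-f(x)+b\rangle+\rho\|\nabla f(x)^Ty\|-\psi(x,\rho),\qquad\tilde w\in\mathbf R^m.\tag{19}$$

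The choice $\tilde w=f(x)-b$ shows $\rho\|\nabla f(x)^Ty\|\le\rho^r$. As $h$ is locally Lipschitz, $y$ is uniformly bounded. With $w:=P(\xi)-b$ and $\eta:=C\rho^r$ for a suitable $C$, we conclude that

$$\|\nabla P(\xi)^Ty\|\le\eta,\qquad|v-h(w)|\le\eta,$$

$$h(\tilde w)\ge h(w)+\langle y,\tilde w-w\rangle-\eta\quad\text{for all }\tilde w.\tag{20}$$

Let the constant $a\ge1$ bound all occurring $P(\xi)$, $y$, $w$ and $h(w)$. Define $Z$ by (14) with $P/a$, $P_0=0$ and $\eta/a^2$. Let $G$ consist of the points $(w/a,y/a,h(w)/a^2)\in U$ for which (20) holds. Then $(Z,G)$ is an $\eta/a^2$-pair that does not depend on $(b,v)$, and

$$(b/a,v/a^2)\in T_{\eta/a^2}(Z,G).$$

By Lemma 4.5 with $\delta/r$ in place of $\delta$, each cube contributes measure $O(\rho^{r-\delta})$. Summing over the cubes proves (7). ■

**Theorem 5.1** *Let $h$ be convex and coercive, and let $f\in C^r$, $r\ge2$. For the methods of Section 3, with or without projections, put*

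1. *$p^*=1+\frac{n-1}{r-1}$ for trust-region and Levenberg–Marquardt methods,*
2. *$p^*=1+\frac nr$ for line-search methods with $B=0$,*
3. *$p^*=3+\frac{n-1}{r-1}$ for line-search methods with positive semidefinite $B$.*

*For all $b$ outside a null set depending only on $h$, $f$ and $r$, every bounded run satisfies*

$$\sum_k\psi^p(x_k)<\infty\qquad\text{for all }p>p^*.$$

*For fixed $p\in(p^*,p^*+1]$, the data for which some bounded run has a divergent sum form a set of Hausdorff dimension at most $m-(1-\frac1r)(p-p^*)$.*

**Proof:** Combine Lemma 4.1 with Theorem 2.2. Take $\beta=0$ for the first assertion, and let $\beta$ increase to $(1-\frac1r)(p-p^*)$ for the second. ■

Taking the union of the null sets over $r$ gives thresholds that do not depend on the dimension.

**Theorem 5.2** *Let $h$ be convex and coercive, and let $f\in C^\infty$. For almost all $b$, every bounded run has $\sum_k\psi^p(x_k)<\infty$ for all $p>1$ in cases 1 and 2, and for all $p>3$ in case 3.* ■

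Runs are automatically bounded if $\|f(x)\|\to\infty$ for $\|x\|\to\infty$. For $r\le n$ we gain nothing over [12]. The proof gives no explicit constants, and we do not decide whether $p^*$ is optimal for finite $r$.

## 6 Specific Examples

We first show that exceptional data do occur. The construction adapts WHITNEY's idea [13] of a function that varies along a fractal arc of critical points.

**Theorem 6.1** *For some $n=m$ there are a quadratic map $f$, a coercive convex $h$, and a bounded Levenberg–Marquardt run with $b=0$, such that $\sum_k\psi^p(x_k)=\infty$ for all $p<2$.*

**Proof:** *A curve.* By ASSOUAD's theorem [1] there are $N$, $C_0$ and a map $\Theta:[0,1]\to\mathbf R^N$ with

$$|u-u'|^{1/2}\le\|\Theta(u)-\Theta(u')\|\le C_0|u-u'|^{1/2}.$$

Put $\ell(\tau)=1/\log\tau$ and $e(\tau)=\tau^{-1/2}/\log\tau$, so that $\ell'=-e^2$. Let $A=32C_0^2$, and choose $\tau_0\ge3$ with $e^2(\tau+A)\ge e^2(\tau)/2$ for $\tau\ge\tau_0$. With a smooth probability density $\lambda$ supported in $(0,1)$, define the bounded curve $\Gamma=(\Gamma_1,\Gamma_2)$ by

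$$\Gamma_1(\tau)=\int\lambda(u)\,\Theta(\ell(\tau+u))\,du,\qquad\Gamma_2(\tau)=e(\tau)\left(\cos\frac\tau A,\sin\frac\tau A\right).$$

On $[\tau,\tau+1]$ the map $\Theta\circ\ell$ varies by at most $C_0e(\tau)$. Hence $\|\Gamma_1-\Theta\circ\ell\|\le C_0e$. Since $\int\lambda'=\int\lambda''=0$, we also get $\|\Gamma'\|+\|\Gamma''\|\lesssim e$. For $\tau'>\tau\ge\tau_0$,

$$\begin{aligned}\|\Gamma_2(\tau')-\Gamma_2(\tau)\|&\gtrsim e(\tau)(\tau'-\tau)&&\text{if }\tau'-\tau\le A,\\ \|\Gamma_1(\tau')-\Gamma_1(\tau)\|&\ge\tfrac12(\ell(\tau)-\ell(\tau'))^{1/2}\ge e(\tau)&&\text{if }\tau'-\tau\ge A.\end{aligned}\tag{21}$$

The second line uses $(\ell(\tau)-\ell(\tau'))^{1/2}\ge4C_0e(\tau)$.

*Interpolation.* Let $\theta\in(0,1]$. The implied constants below are independent of $\theta$. Put

$$\tau_k=\tau_0+k\theta,\qquad z_k=\Gamma(\tau_k),\qquad e_k=e(\tau_k),\qquad d_k=z_{k+1}-z_k,$$

$$M_k=\frac{2e_k}{e_k+e_{k+1}}\in[1,2],\qquad a_k=(2+M_k)d_k,\qquad W_k=\sum_{i\ge k}\langle a_i,d_i\rangle.$$

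Then $\|d_k\|$ is comparable to $\theta e_k$, so $W_k$ is finite. Also $M_k=1+O(\theta)$ and $\|a_{k+1}-a_k\|\lesssim\theta^2e_k$. We claim that

$$|W_j-W_k+\langle a_{k-1},z_j-z_k\rangle|\lesssim\theta\|z_j-z_k\|^2,\qquad j,k\ge1.\tag{22}$$

The left side is $|\sum_i\langle a_{k-1}-a_i,d_i\rangle|$, summed over $\min(j,k)\le i<\max(j,k)$. For $|j-k|\theta\le A$ this is $\lesssim|j-k|^2\theta^3e_k^2$, and the first line of (21) applies. Otherwise use the second line together with

$$|W_j-W_k|\lesssim\theta|\ell(\tau_j)-\ell(\tau_k)|,\qquad\|a_{k-1}\|\lesssim\theta e_k.$$

This proves (22). Fix $\theta$ so small that its left side is at most $\|z_j-z_k\|^2$. The function

$$g(z):=\|z\|^2+\sup_{k\ge1}\left(W_k-\langle a_{k-1},z-z_k\rangle-\|z-z_k\|^2\right)$$

is a supremum of affine functions with bounded coefficients, hence finite and convex. It satisfies $g(z_k)=\|z_k\|^2+W_k$ and $2z_k-a_{k-1}\in\partial g(z_k)$.

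*The run.* For $x=(z,\xi)\in\mathbf R^{N+2}\times\mathbf R$ let

$$f(z,\xi)=(z,\xi^2-\|z\|^2),\qquad h(z,v)=\max\left(g(z)+v,\ \|(z,v)\|-C\right).$$

We take $C$ so large that the first term is the maximum at all points used below, which form a bounded set. For $k\ge1$ put $x_k=(z_k,\xi_k)$ with $\xi_k=(-1)^k\alpha e_k$, where $\alpha>0$ is so small that $2\xi_k^2\le\|d_k\|^2$.

Then $s=x_{k+1}-x_k=(d_k,-2\xi_k/M_k)$. This step minimizes the convex function $\Phi(x_k,.)$ for $B=M_k\cdot Id$, because

$$(2z_{k+1}-a_k)-2z_k+M_kd_k=0,\qquad 2\xi_k+M_k(-2\xi_k/M_k)=0.$$

Since $F(x_k)=W_k+\xi_k^2$, we have

$$F(x_k)-\Phi(x_k,s)=\left(1+\frac{M_k}2\right)\|d_k\|^2+\frac{2\xi_k^2}{M_k}\le3\|d_k\|^2\le F(x_k)-F(x_{k+1}).$$

So the starting value $M_k$ is accepted for every $\gamma$. A unit step in $\xi$ shows $\psi(x_k)\ge2\alpha e_k$, and $\sum e_k^p=\infty$ for $p<2$. ■

The second example shows that the thresholds in Theorem 5.2 cannot be lowered. It also shows that, for line search with $B=0$, semialgebraicity is no substitute for generic data.

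**Theorem 6.2** *Let $n=m=2$. In each of the following situations there is a polynomial $f$, depending on $p$, that admits bounded runs with $\sum_k\psi^p(x_k)=\infty$:*

1. *$p<1$, for the maximum norm, all $b$ near $0$, and each of the three types of method, with $B=0$ in the line search;*
2. *$p<3$, for the maximum norm, all $b$ near $0$, and line search with positive semidefinite $B$;*
3. *$p<3/2$, for $h(w)=\frac12w_1^2+|w_2|$, $b=0$, and line search with $B=0$.*

**Proof:** Let $h$ be the maximum norm, $\|b\|<1$, and

$$f(\xi,\zeta)=\left(10+\xi^{2l}+\tfrac12\zeta^2,\ 0\right)$$

with an integer $l\ge2$. Put $\epsilon=2l\xi^{2l-1}$. For $x=(\xi,\zeta)$ near $0$ and $s\in[-1,1]^2$ we have $\varphi(x,s)=F(x)+\epsilon s_1+\zeta s_2$, so $\psi(x)\ge\epsilon$. We start at $(\xi_0,0)$ with a small $\xi_0>0$.

With $B=Id$, the Levenberg–Marquardt method and the trust-region method with $S=K_1$ accept the step $(-\epsilon,0)$.

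For line search take $S=[-1,1]^2$ and $\gamma=\frac12$. Let $B=0$ and $\alpha=1$, or $B=\operatorname{diag}(1,0)$ and $\alpha=\epsilon$. A minimizer is $\tilde s=-(\alpha,\operatorname{sgn}\zeta)$, where $\operatorname{sgn}0:=1$. With $e=\alpha\epsilon$ we have

$$F(x)-\Phi(x,t\tilde s)\ge t\left(|\zeta|+\tfrac12e\right),\qquad F(x)-F(x+t\tilde s)\le t(|\zeta|+e)-\tfrac12t^2.$$

By (11) and (13), the accepted stepsize satisfies $c|\zeta|\le t\le|\zeta|+\frac32e$, with $c\in(0,\frac14]$ independent of $\xi_0$.

Suppose $|\zeta|\le2e$. Then the next value of $|\zeta|$ is at most $2(1-c)e$, and $\xi$ decreases by at most $4\alpha^2\epsilon$. If $\xi_0$ is small, the relative change of $\xi$ is so small that the next value of $e$ is at least $(1-c)e$. Thus $|\zeta|\le2e$ holds throughout.

In all cases

$$0<\xi_k-\xi_{k+1}\le4\epsilon_k^\omega\le\tfrac12\xi_k,$$

where $\omega=3$ for $B=\operatorname{diag}(1,0)$ and $\omega=1$ otherwise. With $a=\omega(2l-1)$, the increments of $\xi_k^{1-a}$ are therefore bounded, and $\xi_k\gtrsim k^{-1/(a-1)}$. Hence $\sum\epsilon_k^p=\infty$ for $p\le\omega-1/(2l-1)$. Taking $l$ large proves the first two claims.

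For the third, take

$$f(\xi,\zeta)=\left(\xi,\ 10-\tfrac12\xi^2+\xi^{2l}+\tfrac12\zeta^2\right).$$

At all trial points, $F$ and $\varphi$ now coincide with the functions $F$ and $\Phi$ above for $b=0$ and $B=\operatorname{diag}(1,0)$. We obtain the same run, with $\omega=3$. The step $(-\epsilon,0)$ shows $\psi\ge\epsilon^2/2$, so the sum diverges for $2p\le3-1/(2l-1)$. ■
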